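# Proximal Policy Iteration Is Safe Only in Euclidean Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal Modified Policy Iteration (PMPI) alternates a greedy step with an $n$-step backup that is held near the previous iterate by a Bregman divergence. The algorithm is defined for every convex generator, but for $n>1$ it has been analyzed only for the squared Euclidean distance. In this paper we ask which generators make it converge on every MDP. For every $n\ge2$ and every proximal strength, given enough states, the answer is the Euclidean generator, modified at most by a function of the mean value and an affine term. Every other generator cycles through a suboptimal policy on some MDP, with no noise or approximation error. For $n=1$, the generators that stay safe as the state space is replicated are exactly the separable ones. Finally, a general smooth proximal term is harmless when its weight is of order $(1-\gamma)^2$, and this order is sharp.

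## 1 Introduction

A common way to stabilize reinforcement learning (RL) is to discourage the value function from changing quickly. Asadi et al. (2022) formalized this idea through the Proximal Bellman Operator, which adds a Bregman divergence $D_f$ to the regression onto an $n$-step target. A parameter-space version of this penalty gave their agents, DQN Pro and Rainbow Pro, large gains on Atari.

The generator $f$ appears to be a free design choice. Asadi et al. list $\ell_p$ and Mahalanobis generators as examples, and specialize to the Euclidean one to simplify their multi-step analysis. The proximal term never moves the fixed point, so one might expect its geometry to affect only the speed of convergence.

Our main contribution is to show that the Euclidean choice is forced. Once the backup has two steps, any other geometry produces a cycle on some MDP. This holds even if the geometry is arbitrarily close to Euclidean and the proximal term is arbitrarily weak. The only exception is the constant direction, which greedy policies ignore. We also treat one-step backups, determine how weak a general proximal term must be at a given discount, and draw consequences for parameter-space updates.

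## 2 Background and Notation

We consider finite MDPs with states $\{1,\dots,S\}$ and discount $\gamma\in(0,1)$. The Bellman operators are $\mathcal T^\pi v=R^\pi+\gamma P^\pi v$ and $\mathcal T^\star v=\max_\pi\mathcal T^\pi v$, with fixed points $v^\pi$ and $v^\star$. We set $(\mathcal T^\pi)^\infty v=v^\pi$ and $\gamma^\infty=0$.

We write $\|\cdot\|$ for the sup norm, $\delta_s$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $\bar v$ for the mean of the entries of $v$. Vector inequalities, including strict ones, hold in every coordinate.

A *generator* is a convex $f:\mathbb R^S\to\mathbb R$ with locally Lipschitz gradient. Its divergence is $D_f(v',v)=f(v')-f(v)-\langle\nabla f(v),v'-v\rangle$. Given $c>0$ and $1\le n\le\infty$, PMPI picks a policy $\pi_k$ greedy for $v_k$ and sets

$$v_{k+1}=\arg\min_v\ \|v-y_k\|_2^2+\tfrac1cD_f(v,v_k),\qquad y_k=(\mathcal T^{\pi_k})^nv_k .$$

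With $F(v)=v+\frac1{2c}\nabla f(v)$, this is equivalent to

$$F(v_{k+1})-F(v_k)=y_k-v_k.\tag{1}$$

The map $F$ is the gradient of a strongly convex function, so it is a bijection with Lipschitz inverse.

## 3 Safe Proximal Bellman Operators

Fix $c$ and $n$. We call $f$ *safe* if $v^\star$ is globally asymptotically stable for PMPI on every MDP with $S$ states, at every discount. That is, all runs converge to $v^\star$, and runs that start near it stay near it.

A *strict cycle* is a nonconstant periodic run along which every greedy action is unique. No tie-breaking rule can remove such a cycle.

We call $f$ *essentially Euclidean* if, up to an affine function,

$$f(v)=\tfrac a2\|v-\bar v\mathbf 1\|_2^2+\phi(\bar v)$$

with $a\ge0$ and $\phi$ convex. All proofs are in the Appendix.

**Theorem 1.** *Fix $c>0$ and $2\le n\le\infty$. Let $S\ge4$ if $n=2$, let $S\ge2n+1$ if $3\le n<\infty$, and let $S\ge3$ if $n=\infty$. A generator is safe if and only if it is essentially Euclidean.*

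*For every other generator, some MDP on the same $S$ states has a strict cycle through a suboptimal policy. For $n\ge3$, two actions and period two suffice.*

The negative part uses only that $f$ is convex and $C^1$, with a Hessian outside

$$\mathcal E=\operatorname{span}\{I,\mathbf 1\mathbf 1^\top\}$$

at one point. It therefore applies to $\frac12\|v\|_p^2$ for all $1<p<\infty$ with $p\neq2$, and to $\frac12\langle v,Qv\rangle$ for all positive semi-definite $Q\notin\mathcal E$.

To see why such small deviations matter, consider a chain of period $n$. A Bellman residual that sums to zero around the period is invisible to the $n$-step backup, so it can be very large. Rare transitions between the phases of the chain can then change the $n$-step target substantially while barely changing the greedy comparison. Only the states holding the extreme residuals remain constrained. With Euclidean damping these constraints prevent a cycle, and we show that every other geometry allows them to be met.

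A one-step backup has no invisible residuals, and the safe class is larger. Let $f^{\oplus m}(v^1,\dots,v^m)=\sum_jf(v^j)$, a generator on $mS$ states.

**Theorem 2.** *Fix $c>0$ and $n=1$. Then $f^{\oplus m}$ is safe for every $m$ if and only if $f$ is separable, meaning $f(v)=\sum_sf_s(v(s))$. If $f$ is quadratic and not separable, then for some $m$ there is a one-action MDP on which almost every run diverges exponentially.*

For $n=1$, Asadi et al. prove contraction assuming that $\nabla f$ is 1-Lipschitz and $c>2/(1-\gamma)$. We read these assumptions in the sup norm. Theorem 2 shows that they cannot simply be dropped. Our next result finds the condition that covers all $n$.

**Theorem 3.**

*(a) If $\nabla f$ is 1-Lipschitz in the sup norm and $c\ge2/(1-\gamma)^2$, then PMPI converges to $v^\star$ for every $n$, every start, and every MDP with discount $\gamma$.*

*(b) If $\gamma\ge0.9$ and $c\le1/(20(1-\gamma)^2)$, then there are an MDP with discount $\gamma$ and a generator $\frac12\sum_sq_sv(s)^2$, with all $q_s\in[0,1]$, for which PMPI with $n=\infty$ has a strict cycle.*

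## 4 Proximal Updates in the Parameter Space

Let $v=\Phi w$, where $\Phi$ has rank $S$, so that every value function is representable. Let $\mu$ be a replay distribution with full support. The exact state-value analogue of the DQN Pro update is

$$w_{k+1}=\arg\min_w\sum_s\mu(s)\big((\Phi w)(s)-y_k(s)\big)^2+\tfrac1{2c}\|w-w_k\|_2^2 .$$

Put $K=\Phi\Phi^\top\operatorname{diag}(\mu)$. Multiplying the optimality condition by $\Phi$ gives $v_{k+1}-v_k=2cK(y_k-v_{k+1})$. When $K$ is symmetric, this is (1) with $f(v)=\frac12\langle v,K^{-1}v\rangle$, and Theorem 1 applies.

**Corollary 4.** *Let $n$ and $S$ be as in Theorem 1. For a lookup table ($\Phi=I$), this update converges to $v^\star$ on every MDP from every start if and only if $\mu$ is uniform. For uniform $\mu$, it does so if and only if $\Phi\Phi^\top\in\mathcal E$.*

The proximal term is the cause of this failure. Without it, the regression is exact and the algorithm is ordinary Modified Policy Iteration, which converges. A value-space penalty weighted by $\mu$ is also safe, because the weights cancel state by state.

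## 5 A Worked Example

Take two states, $\gamma=0.95$, $n=\infty$, $c=\frac12$ and $f(v)=\frac12v(1)^2+v(2)^2$. The update moves the first coordinate one half of the way to its target, and the second coordinate one third of the way.

| Action | Next state | Rewards at states 1, 2 | Value of always playing it |
|---|---|---|---|
| A | 2 | $(1.45,\ 0.45)$ | $(10,\ 9)$ |
| B | 1 | $(-0.25,\ -1.25)$ | $(-5,\ -6)$ |

At $v=(0,0)$, action A is better by $1.7$ in both states, and the next iterate is $(5,3)$. There, action B is better by $0.2$ in both states, and the next iterate is $(0,0)$. PMPI alternates forever between the best policy and the worst one.

## 6 Discussion

For diagonal quadratic generators, every strict cycle is locally attracting. Near the cycle the greedy policies do not change, and each fixed-policy update is a sup-norm contraction. The failure therefore occurs on an open set of initial values.

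The MDP in Theorem 1 depends on $f$, $c$ and $n$. Its discount may be close to one, which Theorem 3(a) shows is unavoidable for weak proximal terms. We do not claim that the bounds on $S$ are optimal. Our results concern exact planning in the worst case, and they do not conflict with the empirical gains of DQN Pro.

## 7 Related Work

Convergence with uniform damping is known (Tsitsiklis, 2002; Thiery and Scherrer, 2010), and error propagation was studied by Scherrer et al. (2015) and Asadi et al. (2022). The sufficiency part of Theorem 1 and Theorem 3(a) adapt their residual argument. Our main contributions are the converses.

Williams and Baird (1993) and Bertsekas and Tsitsiklis (1996) showed that asynchronous forms of policy iteration can fail under unfavorable update schedules. The closest result is that of Chen (2026), who gives three-state counterexamples for Monte Carlo optimistic policy iteration with any three distinct sampling probabilities. That work concerns diagonal scalings, complete returns and vanishing step sizes. Oliviers and Vinnicombe (2026) prove a positive result for an action-value variant. We work at a fixed proximal strength, and classify all generators, including non-diagonal and non-quadratic ones, at every depth $n\ge2$.

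For one-step updates, Achiam et al. (2019) give a diagonal-dominance condition on the feature kernel that suffices for contraction. Ghosh and Bellemare (2020) study which representations are stable for a given chain. Theorem 2 instead fixes the geometry and asks for stability on all chains.

## 8 Conclusion and Future Work

The geometry of a proximal term determines whether multi-step planning is guaranteed to converge, and essentially one geometry gives this guarantee. Two cases remain open: $n=1$ on a fixed state space without replication, and finite $n$ when $S$ is below the bounds of Theorem 1.

## References

- Achiam, J., Knight, E., and Abbeel, P. Towards characterizing divergence in deep Q-learning. arXiv:1903.08894, 2019.
- Asadi, K., Fakoor, R., Gottesman, O., Kim, T., Littman, M. L., and Smola, A. J. Faster deep reinforcement learning with slower online network. *NeurIPS*, 2022. arXiv:2112.05848.
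- Bang, T. A solution of the "plank problem". *Proc. Amer. Math. Soc.*, 1951.
- Bertsekas, D. P. and Tsitsiklis, J. N. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- Chen, Y. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978, 2026.
- Ghosh, D. and Bellemare, M. G. Representations for stable off-policy reinforcement learning. *ICML*, 2020.
- LaSalle, J. P. *The Stability and Control of Discrete Processes*. Springer, 1986.
- Oliviers, O. and Vinnicombe, G. Convergence of Monte Carlo optimistic policy iteration: Beyond uniform state-action updates. arXiv:2606.10580, 2026.
- Scherrer, B., Ghavamzadeh, M., Gabillon, V., Lesner, B., and Geist, M. Approximate modified policy iteration and its application to the game of Tetris. *JMLR*, 2015.
- Thiery, C. and Scherrer, B. Performance bound for approximate optimistic policy iteration. INRIA technical report, 2010.
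- Tsitsiklis, J. N. On the convergence of optimistic policy iteration. *JMLR*, 2002.
- Williams, R. J. and Baird, L. C. Analysis of some incremental variants of policy iteration. Northeastern University technical report, 1993.

## Appendix: Proofs

### A.1 Theorem 1: essentially Euclidean generators are safe

**Step 0: two standard estimates.** Let $\Gamma(v)=\|(v-\mathcal T^\star v)^+\|$. This function is $(1+\gamma)$-Lipschitz and vanishes at $v^\star$. Let $\pi$ be greedy for $v$, and put $g=\mathcal T^\star v-v$ and $y=(\mathcal T^\pi)^nv$. For $\beta\in[0,1)$,

$$\|y-v^\star\|\le\gamma\|v-v^\star\|+\frac{\gamma(1-\gamma^n)}{1-\gamma}\Gamma(v),\tag{2}$$

$$\Gamma\big((1-\beta)y+\beta v\big)\le\big(\beta+(1-\beta)\gamma^n\big)\Gamma(v).\tag{3}$$

For (2), bound $y$ above by $(\mathcal T^\star)^nv$, and below using $y=\mathcal T^\star v+\sum_{1\le j<n}(\gamma P^\pi)^jg$. For (3), the point $u=(1-\beta)y+\beta v$ satisfies

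$$\mathcal T^\star u-u\ge\mathcal T^\pi u-u=\big(\beta I+(1-\beta)(\gamma P^\pi)^n\big)g.$$

**Step 1: convergence up to constants.** Put $\beta=a/(a+2c)$ and $\lambda=\beta+(1-\beta)\gamma<1$. Define $u_0=v_0$ and $u_{k+1}=(1-\beta)(\mathcal T^{\pi_k})^nu_k+\beta u_k$.

Projecting (1) onto $\mathbf 1^\perp$ shows inductively that $v_k-u_k\in\mathbb R\mathbf 1$. Hence $\pi_k$ is greedy for $u_k$. By (2) and (3),

$$\Gamma(u_k)\le2\lambda^k\|v_0-v^\star\|,\qquad\|u_{k+1}-v^\star\|\le\lambda\|u_k-v^\star\|+\frac{\Gamma(u_k)}{1-\gamma}.$$

So $\sum_k\|u_k-v^\star\|$ and $\sum_k\|(\mathcal T^{\pi_k})^nu_k-v^\star\|$ are both $O(\|v_0-v^\star\|)$.

**Step 2: convergence of the mean.** Let $t_k=\bar v_k-\bar v^\star$. Since $y_k=(\mathcal T^{\pi_k})^nu_k+\gamma^n(\bar v_k-\bar u_k)\mathbf 1$, we have $\bar y_k-\bar v^\star=\gamma^nt_k+\zeta_k$, where $\sum_k|\zeta_k|=O(\|v_0-v^\star\|)$.

Averaging (1) and using the monotonicity of $\phi'$ gives $\bar v_{k+1}-\bar v_k=\theta_k(\bar y_k-\bar v_k)$ with $\theta_k\in(0,1]$. Thus

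$$t_{k+1}=\big(1-\theta_k(1-\gamma^n)\big)t_k+\theta_k\zeta_k .$$

It follows that $|t_k|\le|t_0|+\sum_j|\zeta_j|$, which proves stability. Since $\phi'$ is Lipschitz on bounded sets, $\theta_k$ stays away from zero, and so $t_k\to0$. ∎

### A.2 Theorem 1: two lemmas for the converse

**Lemma 5.** *Suppose $S\ge3$ and $f$ is not essentially Euclidean. Then $f$ has a Hessian $H\notin\mathcal E$ at some point $x$. For $M=(I+tH)^{-1}$ with $t>0$, the states can be labeled so that $u=\delta_1-\delta_2$ satisfies one of the following:*

- *(I) $(Mu)(S)\ne0$;*
- *(II) $Mu=\alpha_1\delta_1-\alpha_2\delta_2$ with $\alpha_1>|\alpha_2|$.*

*In both cases, $u^\top Mz\ne0$ for some $z\in\{\mathbf 1,\ \mathbf 1-\frac12\delta_S\}$.*

*Proof.* By Rademacher's theorem, $\nabla f$ has a symmetric positive semi-definite derivative almost everywhere. Suppose that it lies in $\mathcal E$ almost everywhere. Then every mollification $f_\epsilon$ has its Hessian in $\mathcal E$ everywhere.

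Use orthonormal coordinates $w_1,\dots,w_{S-1}$ on $\mathbf 1^\perp$, together with a coordinate along $\mathbf 1$. Then $\partial_{w_i}f_\epsilon$ depends only on $w_i$, and $\partial^2_{w_i}f_\epsilon$ is the same function for all $i$. As $S-1\ge2$, this function is constant, so $\nabla_wf_\epsilon=a_\epsilon w+b_\epsilon$. Letting $\epsilon\to0$ gives $\nabla_wf=aw+b$. Then $f$ is essentially Euclidean, a contradiction.

If all vectors $\delta_i-\delta_j$ were eigenvectors of $M$, their eigenvalues would agree, because overlapping pairs are not orthogonal. Then $M$, and hence $H$, would lie in $\mathcal E$. So we may assume that $u$ is not an eigenvector.

If $Mu$ has a nonzero entry outside $\{1,2\}$, relabeling gives (I). Otherwise $\alpha_1\neq\alpha_2$ and $\alpha_1+\alpha_2=u^\top Mu>0$, which gives (II) after possibly swapping the two states. In case (II), $z=\mathbf 1$ works. In case (I), the two choices of $z$ give different values, so one of them is nonzero. ∎

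**Lemma 6.** *Let $m\ge2$, let $v_k$ be points indexed by $k\in\mathbb Z_m$, and put $e_k=F(v_{k+1})-F(v_k)$. Suppose that stochastic matrices $P_k$ and vectors $g_k$ satisfy*

$$\sum_{0\le j<n}(\gamma P_k)^jg_k=e_k,\tag{4}$$

$$v_j+g_j>v_k+g_k+\gamma P_k(v_j-v_k)\qquad(j\ne k).\tag{5}$$

*Then $(v_k)$ is a strict cycle of an MDP with $m$ actions.*

*Proof.* Give action $k$ the transitions $P_k$ and the rewards $v_k+g_k-\gamma P_kv_k$. By (5), it is the unique greedy action at $v_k$ in every state, and its Bellman residual there is $g_k$. Equation (4) is then (1). ∎

For $m=2$, write $d=v_1-v_0$ and $e=e_0=-e_1$. Condition (5) becomes

$$d-\gamma P_1d<g_0-g_1<d-\gamma P_0d.\tag{6}$$

**Detecting a suboptimal policy.** For finite $n$, we will construct data that converge as $\gamma\uparrow1$, with each limiting $P_k$ having a unique stationary distribution $\omega_k$. Every row of $(1-\gamma)(I-\gamma P_k)^{-1}$ then tends to $\omega_k$, because its limit points are stationary. From $v^{\pi_k}=v_k+(I-\gamma P_k)^{-1}g_k$ and (4),

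$$(1-\gamma)v^{\pi_k}\to\tfrac1n\langle\omega_k,e_k\rangle\mathbf 1.\tag{7}$$

If these limits are not all equal, some $\pi_k$ is suboptimal for $\gamma$ near one.

### A.3 Theorem 1: the converse for $n=\infty$

Apply Lemma 5 with $M=(I+H/c)^{-1}$. Like $F$, the map $2F-\mathrm{id}=\mathrm{id}+\nabla f/c$ is a bijection with Lipschitz inverse. Take $v_0=x$ and choose $v_1$ so that $2e-d=tz$. Then $d=tMz+o(t)$, so we can fix a small $t>0$ with $d(1)\neq d(2)$. By symmetry, assume $D=d(2)-d(1)>0$.

Equation (4) holds for $g_0=(I-\gamma P_0)e$ and $g_1=-(I-\gamma P_1)e$. With these choices, (6) reads

$$\big|tz-\tfrac\gamma2(P_0+P_1)tz\big|<\tfrac\gamma2(P_1-P_0)d .$$

Let row $s$ of $P_0$ be $(1-\rho_s)\delta_s+\rho_s\delta_1$, and let row $s$ of $P_1$ be $(1-\rho_s)\delta_s+\rho_s\delta_2$. Since $z(1)=z(2)=1$, the condition at $s$ is

$$t\,\big|(1-\gamma)z(s)-\gamma\rho_s(1-z(s))\big|<\gamma\rho_sD/2 .$$

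Take $\rho_s=1$ if $z(s)=1$, and $\rho_s=(1-\gamma)/\gamma$ if $z(s)=\frac12$. The condition then holds for $\gamma$ near one. Finally, $v^{\pi_0}-v^{\pi_1}=2e-d=tz>0$, so $\pi_1$ is suboptimal. ∎

### A.4 Theorem 1: the converse for $3\le n<\infty$

Apply Lemma 5 with $M=(I+H/(2c))^{-1}$, which is the derivative of $F^{-1}$ at $F(x)$.

**Step 1: choose the two iterates.** For $1\le\ell\le n$, let $u_\ell=\delta_{2\ell-1}-\delta_{2\ell}$. Since $S>2n$, the vector $z$ equals one on all these pairs.

For $\lambda>0$, choose signs $\sigma_\ell$ so that $\hat e=\lambda z+\sum_\ell\sigma_\ell u_\ell$ maximizes $\hat e^\top M\hat e$. This is the device of Bang (1951). Flipping one sign cannot increase the quadratic form, so

$$\sigma_\ell u_\ell^\top M\hat e\ge u_\ell^\top Mu_\ell>0 .$$

Because $u_1^\top Mz\ne0$, we can fix $\lambda$ so large that the left side exceeds $4$ for $\ell=1$.

Name the states of pair $\ell$ so that $\sigma_\ell u_\ell=\delta_{b_\ell}-\delta_{a_\ell}$. Put $v_0=x$ and $v_1=F^{-1}(F(x)+t\hat e)$. Then $e=t\hat e$ equals $\epsilon_0=t(\lambda-1)$ at every $a_\ell$, and $\epsilon_1=t(\lambda+1)$ at every $b_\ell$. Since $d=tM\hat e+o(t)$, we can fix $t>0$ such that

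$$D_\ell:=d(b_\ell)-d(a_\ell)>0\ \text{ for all }\ell,\qquad D_1>4t .$$

Read indices modulo $n$. Let $p$ minimize $D_\ell$, pick $q\in\{1,n\}\setminus\{p\}$, and pick $o\notin\{p,q\}$. Then

$$D_p-D_{p+1}<4t<D_q+D_{q+1}.\tag{8}$$

**Step 2: choose the gaps between the residuals.** Assign $a_\ell$ and $b_\ell$ to layer $\ell$, and all other states to layer $o$. For $s$ in layer $\ell$, consider the open interval

$$I_s=\big(d(s)-d(b_{\ell+1}),\ d(s)-d(a_{\ell+1})\big)+\epsilon_0+\epsilon_1-2e(s).$$

It has length $D_{\ell+1}$, and $I_{b_\ell}=I_{a_\ell}+D_\ell-4t$. By (8), we can choose $\tau_s\in I_s$ and $\theta\in\mathbb R^n$ with

$$\tau_{b_p}\le\theta_p\le\tau_{a_p},\qquad\tau_{a_q}\le\theta_q\le\tau_{b_q},\qquad\sum_\ell\theta_\ell=\epsilon_0+\epsilon_1.\tag{9}$$

The last equality is arranged through $\theta_o$.

**Step 3: construct the data at $\gamma=1$.** For large $G$, let $\xi\in\mathbb R^n$ have $\xi_p=G$, $\xi_q=-G$, $\xi_o=\epsilon_0$, and zeros elsewhere. Put $\eta=\xi-\theta$. The entries of $\xi$ sum to $\epsilon_0$, and those of $\eta$ sum to $-\epsilon_1$.

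For each $s$ in layer $\ell$, we choose distributions $\mu_s,\nu_s$ on the layers with $\langle\mu_s,\xi\rangle-\langle\nu_s,\eta\rangle=\tau_s$:

- If $s\neq b_\ell$, take $\mu_s=\delta_\ell$ and require $\langle\nu_s,\eta\rangle=\eta_\ell+(\theta_\ell-\tau_s)$.
- If $s=b_\ell$, take $\nu_s=\delta_\ell$ and require $\langle\mu_s,\xi\rangle=\xi_\ell+(\tau_s-\theta_\ell)$.

The shifts in parentheses do not depend on $G$. A positive shift is achieved by moving mass $O(1/G)$ from $\ell$ to $p$, and a negative shift by moving mass $O(1/G)$ to $q$. This is always possible, because (9) rules out positive shifts in layer $p$ and negative shifts in layer $q$.

Define

$$P_0(s,a_{j+1})=\mu_s(j),\qquad g_0(s)=e(s)-\epsilon_0+\langle\mu_s,\xi\rangle,$$

$$P_1(s,b_{j+1})=\nu_s(j),\qquad g_1(s)=\epsilon_1-e(s)+\langle\nu_s,\eta\rangle .$$

Under $P_0$, the states $a_j$ form a deterministic cycle with $g_0(a_j)=\xi_j$. The $n-1$ consecutive states starting at $a_{j+1}$ contribute $\epsilon_0-\xi_j$ in total. Hence $\sum_{i<n}P_0^ig_0=e$. In the same way, $\sum_{i<n}P_1^ig_1=-e$. This is (4) at $\gamma=1$.

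For $s$ in layer $\ell$, the difference $g_0(s)-g_1(s)=2e(s)-\epsilon_0-\epsilon_1+\tau_s$ does not depend on $G$. As $G\to\infty$, we have $(P_0d)(s)\to d(a_{\ell+1})$ and $(P_1d)(s)\to d(b_{\ell+1})$. Since $\tau_s\in I_s$, we can fix $G$ so that (6) holds at $\gamma=1$.

**Step 4: introduce the discount.** Let $N_k=\sum_{i<n}(\gamma P_k)^i$. The vector $r=N_0g_0+N_1g_1$ tends to zero as $\gamma\uparrow1$. Subtract $r(s)$ from $g_1(s)$ when $s$ is one of the $a_j$, and from $g_0(s)$ otherwise. These corrections lie in the kernels of $P_1$ and $P_0$, respectively. After them,

$$N_0g_0=-N_1g_1=:e^\gamma\to e.$$

Replace $v_1$ by $F^{-1}(F(x)+e^\gamma)$. Now (4) is exact, and (6) persists by continuity. The limits in (7) are $(\epsilon_0/n)\mathbf 1$ and $-(\epsilon_1/n)\mathbf 1$, which differ because $\lambda>0$. ∎

### A.5 Theorem 1: the converse for $n=2$

Use the same $M$ as in A.4. There is no spare layer now, so we use a longer cycle.

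**Step 1: a sawtooth in the linearized update.** Let $k$ run cyclically over $-N,\dots,N-1$. Put $h_k=2+\eta k$, where $\eta>0$ is small and irrational. Define $a_k=1$ if $h_k>0$ and $a_k=2$ if $h_k<0$.

Set $\hat e_k(2)=1$ for $k\ge0$ and $\hat e_k(2)=-1$ for $k<0$. In case (I), set $\hat e_k(1)=0$. In case (II), set

$$\hat e_k(1)=\frac{h_{k+1}-h_k+\alpha_2\hat e_k(2)}{\alpha_1}\le\frac{\eta+|\alpha_2|}{\alpha_1}<1 .$$

In either case there are constants $0<r_1<-r_2<1$, independent of $N$, with $\hat e_k(1)<r_1$ for all $k$.

The average $\bar r$ of $r_{a_k}$ tends to $(r_1+r_2)/2$ as $N\to\infty$. Fix $N\ge2$ with $r_2<\bar r<0$, and set $\hat e_k(3)=r_{a_k}-\bar r$.

All remaining coordinates are zero, except that in case (I) we choose $\hat e_k(S)$ to make

$$u^\top M\hat e_k=h_{k+1}-h_k.$$

This uses $S\ge4$. In case (II), the identity already holds.

Every coordinate of $\hat e_k$ sums to zero over the period. So there is a periodic sequence with $w_{k+1}-w_k=M\hat e_k$ and $w_k(1)-w_k(2)=h_k$. It satisfies

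$$\hat e_k(s)<r_s+w_k(a_k)-w_k(s)\quad(s=1,2),\qquad\hat e_k(3)>r_{a_k}.\tag{10}$$

For $s=2$, this follows from $-1<r_2$ when $k<0$, and from $1<r_2+h_k$ when $k\ge0$. Also $a_0=1$ and $a_{-N}=2$, and

$$\hat e_0(1)+\hat e_0(3)>\hat e_{-N}(2)+\hat e_{-N}(3),\tag{11}$$

because the left side exceeds $-1$ and the right side is below $-1$.

**Step 2: pass to $f$.** Put $v_k=x+tw_k$, so that $e_k=t\hat e_k+o(t)$. Fix a small $t>0$ and absorb it into $w_k$, $r_1$ and $r_2$. Then (10) and (11) hold with $e_k$ in place of $\hat e_k$.

The numbers $w_k(1)-w_k(2)$ are distinct. Perturb the $w_k(4)$ so that the numbers $w_k(3)-w_k(4)$ are also distinct. Since $F$ is continuous, a small perturbation preserves (10) and (11).

**Step 3: obtain the greedy inequalities.** Let $r_3=0$, and let $r_s$ be very negative for $s\ge4$. For $\kappa>0$, define $\Psi:\mathbb R^S\to\mathbb R^S$ by

$$\Psi_s(w)=r_s+\begin{cases}\log\big(\exp w(3)+\kappa\exp w(4)\big),&s\le2,\\[2pt] \kappa\log\big(\exp(w(1)/\kappa)+\exp(w(2)/\kappa)\big),&s\ge3.\end{cases}$$

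Let $\tilde g_k=\Psi(w_k)-w_k$, and let $\tilde P_k$ be the Jacobian of $\Psi$ at $w_k$, which is a stochastic matrix. Each $\Psi_s$ is a linear function plus a strictly convex function of one of the two differences in Step 2. Hence $(\tilde P_k,\tilde g_k)$ satisfy (5) at $\gamma=1$.

As $\kappa\to0$,

$$(\tilde g_k+\tilde P_k\tilde g_k)(s)\to\begin{cases}r_s+w_k(a_k)-w_k(s),&s\le2,\\ r_s+r_{a_k}+w_k(3)-w_k(s),&s\ge3.\end{cases}$$

Let $\sigma(s)=1$ for $s\le2$ and $\sigma(s)=-1$ otherwise. Put $E_k=\tilde g_k+\tilde P_k\tilde g_k-e_k$. By (10) and the choice of the $r_s$, we have $\sigma(s)E_k(s)>0$ for all $s$ and $k$ when $\kappa$ is small.

**Step 4: make the backups exact.** Put $g_k=\tilde g_k-G\sigma$. This shift does not affect (5). Since $\tilde P_k\sigma=-\sigma$, it does not affect the two-step sum either.

Let row $s$ of $P_k$ be $(1-\rho)\tilde P_k(s,\cdot)+\rho\delta_s$, where $\rho=\rho_{k,s}$. Then

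$$(g_k+P_kg_k-e_k)(s)=E_k(s)-\rho\big(2G\sigma(s)+O(1)\big).$$

For large $G$, this vanishes at a positive $\rho=O(1/G)$. So (4) holds at $\gamma=1$, and (5) persists. Each equation is affine in its own $\rho$ with nonzero slope. Its solution therefore extends continuously to $\gamma$ slightly below one, and Lemma 6 applies.

State 3 is reachable from every state, so each $\omega_k$ is unique. For small $\kappa$ and large $G$, it is close to $\frac12(\delta_{a_k}+\delta_3)$. By (7) and (11), the cycle contains a suboptimal policy. This completes the proof of Theorem 1. ∎

### A.6 Proof of Theorem 2

**Step 1: separable generators.** If $f$ is separable, so is $f^{\oplus m}$. Equation (1) then moves each coordinate a fraction $\theta_{k,s}\in(0,1]$ of the way to $(\mathcal T^\star v_k)(s)$. Hence

$$\|v_{k+1}-v^\star\|\le\big(1-(1-\gamma)\min_s\theta_{k,s}\big)\|v_k-v^\star\|.$$

The run is bounded, so the local Lipschitz condition keeps $\theta_{k,s}$ away from zero. This proves safety.

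**Step 2: a growing mode.** Suppose that $f$ is not separable. By mollification, as in Lemma 5, it has a non-diagonal Hessian $H$ at some point $x$. Put $Q=H/(2c)$, and say $Q_{12}\ne0$. Define complex vectors

$$w=\delta_1+\tfrac i2\operatorname{sgn}(Q_{12})\delta_2,\qquad y=\big(zI+(z-1)Q\big)w .$$

For $z=\exp(i\omega)$ with small $\omega>0$, we have $y/z=w+i\omega Qw+O(\omega^2)$. Therefore

$$|y(1)|=1-\tfrac\omega2|Q_{12}|+O(\omega^2),\qquad|y(s)|\le\tfrac12+O(\omega)\quad(s\ne1).$$

Thus $\|y\|<1$. Move $z$ slightly outward so that $|z|>1$ while still $\|y\|<1$, and choose $\gamma\in(\|y\|,1)$.

**Step 3: realize the mode on a ring.** Let $\zeta=\exp(2\pi i/m)$. For large $m$, each $y(s)/\gamma$ lies in the convex hull of the powers of $\zeta$. Write $y(s)=\gamma\sum_\ell p_s(\ell)\zeta^\ell$, where $p_s$ is a distribution.

Let state $(s,j)$ move to $(1,j+\ell\bmod m)$ with probability $p_s(\ell)$, and choose rewards so that $v^\star=(x,\dots,x)$. With $\hat Q=\operatorname{diag}(Q,\dots,Q)$, the Jacobian of the update at $v^\star$ is $(I+\hat Q)^{-1}(\gamma P+\hat Q)$.

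The vector $W(s,j)=w(s)\zeta^j$ satisfies $(\gamma PW)(s,j)=y(s)\zeta^j$. It is therefore an eigenvector of the Jacobian with eigenvalue $z$.

A fixed point at which a map is differentiable, with Jacobian of spectral radius greater than one, is unstable (LaSalle, 1986). So $f^{\oplus m}$ is not safe. For quadratic $f$ the update is affine, and every start outside a proper affine subspace diverges exponentially. ∎

### A.7 Proof of Theorem 3

**Part (a).** Let $\Delta_k=\|v_k-v^\star\|$, $\Gamma_k=\Gamma(v_k)$ and $\epsilon_k=\|v_{k+1}-y_k\|$. By (1), $\epsilon_k\le(\Delta_k+\Delta_{k+1})/(2c)$. By (2), and by (3) with $\beta=0$,

$$\Gamma_{k+1}\le\gamma^n\Gamma_k+(1+\gamma)\epsilon_k,\qquad\Delta_{k+1}\le\gamma\Delta_k+\frac{\gamma(1-\gamma^n)}{1-\gamma}\Gamma_k+\epsilon_k .$$

Sum both inequalities over $k<K$ and substitute the first into the second. This gives

$$(1-\gamma)\sum_{k\le K}\Delta_k\le\Delta_0+\frac{\gamma\Gamma_0}{1-\gamma}+\frac{1+\gamma^2}{c(1-\gamma)}\sum_{k\le K}\Delta_k .$$

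Since $c>(1+\gamma^2)/(1-\gamma)^2$, the sums are bounded uniformly in $K$, and $\Delta_k\to0$.

**Part (b).** We adapt the moving-mistake chain that Bertsekas and Tsitsiklis (1996) use for approximate policy iteration. We close it into a ring and let the proximal term supply the errors. We work with costs, which are negated rewards.

**Step 1: the MDP.** Put $\varepsilon=1-\gamma\le0.1$, $\beta=8\varepsilon^2$ and $\kappa=3\varepsilon^2$. Choose $m$ with $\gamma^m\le0.01$. There is a cost-free absorbing sink, and there are states $s_j,t_j,p_j,p_j'$ for $j\in\mathbb Z_m$.

- At $s_j$, *move* goes to $s_{j-1}$ at no cost. *Exit* goes to $t_j$ at a cost $C$ fixed below.
- At $t_j$, *go* costs nothing and leads to $p_j$ with probability $1/(1+\gamma)$, and to the sink otherwise. *Wait* costs $\kappa$ and stays at $t_j$ with probability $\gamma$, going to $p_j'$ otherwise.
- Both $p_j$ and $p_j'$ go to $s_{j-2}$ at no cost.

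Give each $p_j$ the weight $q=2c\beta/(1-\beta)\le0.8/0.92<1$, and give all other states weight zero. Then each $p_j$ retains a fraction $\beta$ of its previous value, and all other states are evaluated exactly.

**Step 2: the periodic run.** Let $\pi^{(k)}$ exit only at $s_k$ and wait only at $t_k$. Write $i=(j-k)\bmod m$, and define

$$X_i=\gamma^{1+((i-2)\bmod m)},\qquad Y_i=\frac\gamma{1+\gamma}X_i+\frac{\kappa\,[i=0]}{1-\gamma^2},\qquad C=1-\gamma Y_0,$$

where $[i=0]$ is an indicator. Substitution into the Bellman equation shows that the cost of $\pi^{(k)}$ is $\gamma^i$ at $s_j$, $Y_i$ at $t_j$, and $X_i$ at both $p_j$ and $p_j'$.

Let $J_k$ equal this cost, except that

$$J_k(p_j)=X_i+E_i:=(1-\beta)\sum_{r\ge0}\beta^rX_{i+r}.$$

A proximal evaluation of $\pi^{(k+1)}$ maps $J_k$ to $J_{k+1}$. It remains to show that $\pi^{(k+1)}$ is uniquely greedy for $J_k$. That is, waiting and exiting must win at $i=1$ and lose elsewhere.

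**Step 3: the choice at $t_j$.** We have $E_i=\beta(E_{i+1}+X_{i+1}-X_i)$ and $E_i\le\beta$. Since $X_{i+1}<X_i$ for $i\ne1$, and $X_1$ is the smallest of the $X_i$,

$$E_i<\beta^2\le0.64\varepsilon^2\quad(i\ne1),\qquad E_1\ge(1-\beta)\beta(\gamma-\gamma^m)>6.5\varepsilon^2 .$$

The one-step cost of waiting minus that of going is

$$\kappa+\frac{\gamma^2\kappa\,[i=0]}{1-\gamma^2}-\frac\gamma{1+\gamma}E_i .$$

Because $0.47<\gamma/(1+\gamma)<0.5$, this is negative at $i=1$ and positive elsewhere.

**Step 4: the choice at $s_j$.** Moving has one-step cost $\gamma$ at $i=1$, and at most $\gamma^2$ elsewhere. Exiting has one-step cost $C+\gamma Y_i$. This is smallest at $i=1$, where it equals

$$1-\frac\gamma{1+\gamma}(3+\gamma^m)\varepsilon\in(1-1.6\varepsilon,\ 1-1.4\varepsilon)\subset(\gamma^2,\gamma).$$

So exiting wins at $i=1$ and loses elsewhere, and $(J_k)$ is a strict cycle. ∎
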